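\documentclass[twocolumn,amsmath,amssymb,pre,nofootinbib]{revtex4}

\usepackage{amsthm}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Nonconvexity of the relative entropy for Markov dynamics: \\ A waiting-time approach}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Polettini and Esposito found a three-state master equation with real spectrum whose relative entropy with respect to the steady state fails to be convex in time, for initial conditions arbitrarily close to that state. We prove their result in a few lines, with no decay modes, no formula for the second derivative and no numerics. We freeze two states and start the third where the nonadiabatic entropy production rate is least; it drifts away, and the rate grows. Along the same solution the dynamical activity grows too. The argument applies to every finite irreducible generator that breaks detailed balance, once all states but a suitable one are slowed down enough. As a complement, we show that an irreducible three-state system can violate convexity arbitrarily close to its steady state only if its decay rates are real, with ratio at least $5+2\sqrt6$. This constant is sharp. With $32$ states, a violation occurs although all decay rates coincide.
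\end{abstract}

\maketitle

\section{Introduction}

The search for principles that govern relaxation far from equilibrium has a natural starting point in relative entropy. It is a Lyapunov function for Markov dynamics \cite{schnak}, and its rate of decrease is the nonadiabatic entropy production rate \cite{faces}. If it were convex in time, at least near the steady state, that rate would decrease in turn, and the minimum entropy production principle \cite{jiuli} would have a counterpart for all nonequilibrium steady states.

We consider a master equation $\dot p = Wp$ on finitely many states, where $W_{ij}\ge 0$, for $i\neq j$, is the rate of jumps from $j$ to $i$, and the columns of $W$ sum to zero. Generators are irreducible throughout, so that there is a unique steady state $p^\ast$, with positive entries. The relative entropy and, since $\sum_i\dot p_i=0$, its derivative are
\be
H(t)=\sum_i p_i\ln\frac{p_i}{p^\ast_i},\qquad
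\dot H(t)=\sum_i \dot p_i\ln\frac{p_i}{p^\ast_i}. \label{eq:H}
\ee
We call $W$ {\it nonconvex} if every neighborhood of $p^\ast$ contains an initial distribution with $\ddot H(0)<0$. We call it {\it locally convex} if $\ddot H(0)>0$ for all initial distributions $p\neq p^\ast$ in some neighborhood of $p^\ast$.

The main result of Polettini and Esposito \cite{pe} is that nonconvex generators exist, already with three states, positive rates and real spectrum. They exhibit a concave transient numerically. To approach the steady state, they diagonalize the generator, build the Fisher matrix of its decay modes, derive from it a quadratic form for $\ddot H$, and look for rates at which this form has a negative eigenvalue.

The closest other work is by Maes, Neto\v cn\'y and Wynants \cite{mnw1,mnw2}, who met the same form, up to time reversal, in their study of the dynamical activity. In Sec.~IV\,A of Ref.~\cite{mnw2} they write it out for a one-way ring, and give a vector on which it is negative when the ring has four states with rates $30,1,1,1$. Combined with the expansion of $\ddot H$ in Ref.~\cite{pe}, this is the shortest earlier route to a nonconvex generator that we know of, although that ring has four states and nonreal eigenvalues. We owe to them the choice of a ring with one fast state. Away from the steady state, convexity can fail even under detailed balance, as shown by Caputo, Dai Pra and Posta \cite{cdp}.

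\subsection{Results and plan of the paper}

Both routes above compute a second derivative and then search for a direction in which it is negative. We do neither. We only compare the values of $\dot H$ at two times, in a limit where the dynamics is the scalar equation $\dot s=1-s$, with $s(0)=0$, and $-\dot H$ is proportional to $3+s^2$. The whole proof is in Sec.~\ref{counter}, and it uses nothing from the rest of the paper.

The later sections contain complements. In Sec.~\ref{general} the same argument yields a nonconvex generator from any generator that breaks detailed balance, by a change of waiting times. In Sec.~\ref{reversal} we recall, with short proofs, the known sufficient conditions for local convexity. Sections \ref{separation} and \ref{defective} address the conjecture of Ref.~\cite{pe} that nonconvexity requires widely separated time scales: it holds for three states and fails for $32$. In Sec.~\ref{dyn} we read off from our counterexample that the dynamical activity need not be a Lyapunov function.

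\subsection{\label{counter}Counterexample}

\begin{theorem}[Polettini and Esposito]\label{main}
There is an irreducible three-state generator, with real nondegenerate spectrum, such that every neighborhood of its steady state contains an initial distribution with $\ddot H(0)<0$. All six rates can be taken positive.
\end{theorem}

\begin{proof}
Take the ring $1\to2\to3\to1$ with escape rates $(k_1,k_2,k_3)=(\delta,1,\delta)$. Its steady state is $p^\ast_i=J/k_i$, where $J>0$ is fixed by normalization. Writing $p_i=p_i^\ast(1+\epsilon y_i)$, with indices modulo $3$, the master equation becomes $\dot p_i=\epsilon J(y_{i-1}-y_i)$, that is,
\be
\dot y_i=k_i\,(y_{i-1}-y_i). \label{eq:y}
\ee
Start from $y(0)=(1,0,-1)$, which respects normalization because $p_1^\ast=p_3^\ast$. By Eq.~(\ref{eq:H}),
\be
\dot H=-\epsilon^2J\sigma(y)+O(\epsilon^3),\quad
\sigma(y)=\sum_i y_i(y_i-y_{i-1}). \label{eq:sigma}
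\ee
Equation (\ref{eq:y}) still makes sense at $\delta=0$, where only $y_2$ moves:
\be
y=(1,s,-1),\quad s=1-e^{-t},\quad \sigma(y)=3+s^2 .
\ee
Hence
\be
\sigma(y(1))>\sigma(y(0)). \label{eq:key}
\ee
As $y(1)$ is continuous in $\delta$, we can fix $\delta\in(0,1/4)$ such that Eq.~(\ref{eq:key}) still holds. Then $\dot H(1)<\dot H(0)$ for all small $\epsilon>0$, so $\ddot H(t_\epsilon)<0$ at some $t_\epsilon\in(0,1)$. The distribution $p(t_\epsilon)=p^\ast+O(\epsilon)$ is the required initial condition.

The eigenvalues solve $(\lambda+1)(\lambda+\delta)^2=\delta^2$. They are $0$ and $-\delta-\frac12\pm\frac12\sqrt{1-4\delta}$, real and distinct. To make all rates positive, add backward jumps $i\to i-1$ at rates $\eta k_i$. This leaves $p^\ast$ unchanged and replaces $J$ by $(1+\eta)J$ in Eq.~(\ref{eq:sigma}). For small $\eta>0$, by continuity, Eq.~(\ref{eq:key}) persists and the eigenvalues stay real and distinct.
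\end{proof}

The mechanism is easy to state. The function $\sigma=\frac12\sum_i(y_i-y_{i-1})^2$ ignores the orientation of the ring, and is least when $y_2$ lies midway between its two neighbors. The dynamics instead draws $y_2$ towards its upstream neighbor alone.

\section{Theory and results}

\subsection{\label{general}Conditions for convexity violations}

All that matters about the ring is that it carries a current. For any generator, let $Q_{ij}=W_{ij}p_j^\ast$ be the matrix of steady fluxes. Its rows and columns sum to zero, and detailed balance means $Q=Q^T$. Set
\be
\sigma(y)=-y^TQy=\frac12\sum_{i\ne j}Q_{ij}(y_i-y_j)^2. \label{eq:dirichlet}
\ee
For the one-way ring this is the function in Eq.~(\ref{eq:sigma}), times $J$.

\begin{theorem}\label{slow}
Let $W$ be irreducible, with $Q_{ml}\neq Q_{lm}$ for some states $m,l$. Multiply by $\delta$ all rates out of the states other than $m$. For all sufficiently small $\delta>0$, the resulting generator is nonconvex.
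\end{theorem}

\begin{proof}
Put $k_m=1$ and $k_i=\delta$ for $i\neq m$. The new steady state is $\pi_i=c\,p_i^\ast/k_i$, with $c>0$. For $p_i=\pi_i(1+\epsilon y_i)$ we have $\dot p=\epsilon c\,Qy$, so that
\be
\dot y_i=\frac{k_i}{p_i^\ast}(Qy)_i,\qquad \dot H=-\epsilon^2c\,\sigma(y)+O(\epsilon^3).
\ee
Adding a constant to $y$ changes neither $Qy$ nor $\sigma(y)$, so normalization can be restored at the end.

As a function of $y_m$ alone, $\sigma$ is a parabola with leading coefficient $-Q_{mm}>0$. Start with $y_l=1$, with $y_j=0$ for $j\neq l,m$, and with $y_m$ at the vertex $-(Q_{ml}+Q_{lm})/(2Q_{mm})$. There,
\be
(Qy)_m=\tfrac12(Q_{ml}-Q_{lm})\neq0 .
\ee
At $\delta=0$ only $y_m$ moves, and it moves monotonically away from the vertex. This gives Eq.~(\ref{eq:key}), and we conclude as before.
\end{proof}

\subsection{\label{reversal}Time reversal and local convexity}

The facts in this subsection are due to Refs.~\cite{pe,mnw2}. On the space $E=\{q:\sum_iq_i=0\}$ consider the scalar product $\langle q,r\rangle=\sum_iq_ir_i/p_i^\ast$. The adjoint of $W$ is the time-reversed generator $\overline W$, whose flux matrix is $Q^T$. The symmetric part $S=(W+\overline W)/2$ is negative definite on $E$, by Eq.~(\ref{eq:dirichlet}) and irreducibility, because $\langle q,Sq\rangle=-\sigma(y)$ for $y_i=q_i/p^\ast_i$.

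At $p=p^\ast+q$, differentiating Eq.~(\ref{eq:H}) gives
\be
\ddot H=\sum_i\left[\frac{(Wq)_i^2}{p_i}+(W^2q)_i\ln\frac{p_i}{p_i^\ast}\right]
=K(q)+O(\|q\|^3),
\ee
where
\be
K(q)=\|Wq\|^2+\langle q,W^2q\rangle=2\langle Sq,Wq\rangle. \label{eq:K}
\ee
Thus $W$ is locally convex if $K$ is positive definite on $E$, and nonconvex if $K$ takes a negative value. This is the criterion of Ref.~\cite{pe}, written without a basis of modes.

Suppose that $W$ is normal, $W\overline W=\overline WW$, as is the case under detailed balance. Then $\|Wq\|=\|\overline Wq\|$, so $Sq$ is orthogonal to $(W-\overline W)q$, and $K(q)=2\|Sq\|^2$ is positive definite. Since this is an open condition, normal generators and all generators close enough to a given normal one are locally convex.

Multiplying the rates out of each state by a positive factor preserves detailed balance. Together with Theorem \ref{slow}, this yields a characterization: {\it an irreducible generator obeys detailed balance if and only if it is locally convex for every choice of the mean waiting times}, the jump probabilities being fixed.

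\subsection{\label{separation}Time-scale separation: Three states}

Numerical evidence in Ref.~\cite{pe} suggests that a nonconvex three-state generator must have real and widely separated eigenvalues. This is indeed so.

\begin{theorem}\label{ratio}
An irreducible three-state generator is locally convex if its nonzero eigenvalues $\lambda_1,\lambda_2$ are not real, or if they are real with $1\le\lambda_1/\lambda_2<5+2\sqrt6$. Every ratio larger than $5+2\sqrt6$ is attained by a nonconvex three-state generator.
\end{theorem}

\begin{proof}
In an orthonormal basis of the plane $E$ that diagonalizes $S$,
\be
-W=\begin{pmatrix}s_1&\alpha\\-\alpha&s_2\end{pmatrix},\qquad s_1,s_2>0,
\ee
and $K/2=s_1^2q_1^2+\alpha(s_1-s_2)q_1q_2+s_2^2q_2^2$. Since $\lambda_1+\lambda_2=-(s_1+s_2)$ and $\lambda_1\lambda_2=s_1s_2+\alpha^2$, the discriminant of this form is
\be
\Delta=\alpha^2(\lambda_1+\lambda_2)^2-4s_1s_2\,\lambda_1\lambda_2 .
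\ee

Let $J=Q_{21}-Q_{12}$ be the steady current, which is the same on the three edges of the cycle. Put
\be
a_{ij}=Q_{ij}+Q_{ji},\quad \Theta=a_{12}a_{23}+a_{23}a_{31}+a_{31}a_{12}.
\ee
From $-2Q_{ii}=\sum_{j\ne i}a_{ij}$ and $4Q_{ij}Q_{ji}=a_{ij}^2-J^2$, the principal minor of the $3\times3$ matrix $W$ on two states $i,j$ is $(\Theta+J^2)/(4p_i^\ast p_j^\ast)$. Summing the three minors,
\be
\lambda_1\lambda_2=(\Theta+J^2)/N,\qquad N=4p_1^\ast p_2^\ast p_3^\ast .
\ee
The generator $S$ has the same $p^\ast$ and $a_{ij}$, and no current. Hence $s_1s_2=\Theta/N$, $\alpha^2=J^2/N$, and
\be
N\Delta=J^2(\lambda_1+\lambda_2)^2-4\Theta\,\lambda_1\lambda_2 .
\ee
Now $\Theta>0$, and $a_{ij}\geq|J|$ gives $\Theta\ge3J^2$. So $\Delta<0$, and $K$ is positive definite, whenever
\be
(\lambda_1+\lambda_2)^2<12\,\lambda_1\lambda_2. \label{eq:twelve}
\ee
This holds for every complex conjugate pair. For a real ratio $r\geq1$ it reads $r+1/r<10$, that is, $r<5+2\sqrt6$.

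On the one-way ring of Sec.~\ref{counter} we have $\Theta=3J^2$, so $K$ takes negative values as soon as $r>5+2\sqrt6$. As $\delta$ ranges over $(0,1/4)$, the ratio $r$ takes every value larger than $1$.
\end{proof}

In particular, that ring is nonconvex whenever $(1+2\delta)^2>12\delta(2+\delta)$, for instance at $\delta=1/21$.

\subsection{\label{defective}Time-scale separation: A defective generator}

For larger systems no separation is needed. Consider a shift register of five spins $x_1,\dots,x_5=\pm1$. At unit rate the last spin is discarded, the others move one place to the right, and a fair random spin enters on the left. The generator is $W=R-I$, where $R$ is the transition matrix of one shift. Five shifts erase all memory, so every entry of $R^5$ equals $1/32$. Therefore $W$ is irreducible, $p^\ast$ is uniform, and $R$ is nilpotent on $E$. All nonzero eigenvalues of $W$ equal $-1$.

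For $q(x)=2^{-5}\sum_jb_jx_j$, the scalar product is the Euclidean product of the coefficient vectors, and $W$ acts by $b_j\mapsto b_{j-1}-b_j$, with $b_0=0$. Applying it twice,
\begin{align}
(1,3,5,6,5)&\mapsto(-1,-2,-2,-1,1)\nonumber\\
&\mapsto(1,1,0,-1,-2).
\end{align}
Equation (\ref{eq:K}) gives $K=11-12<0$, so the shift register is nonconvex.

\section{\label{dyn}Nonmonotonicity of the dynamical activity}

The Donsker--Varadhan functional, or dynamical activity, is \cite{mnw1,mnw2}
\be
D[p]=\sup_u\sum_{i\neq j}W_{ij}\,p_j\left[1-e^{(u_i-u_j)/2}\right].
\ee
It can increase arbitrarily close to the steady state, as shown in Ref.~\cite{mnw2} with four states and in Ref.~\cite{pe} with three, the latter by passing to the time-reversed generator. Here the solution already used in Sec.~\ref{counter} suffices.

On the one-way ring, the factors $e^{(u_{i+1}-u_i)/2}$ range over all positive triples with product $1$. The inequality of arithmetic and geometric means then gives
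\be
D[p]=\sum_ik_ip_i-3\Big(\prod_ik_ip_i\Big)^{1/3},
\ee
a formula found in Ref.~\cite{mnw2} for equal rates. Inserting $k_ip_i=J(1+\epsilon y_i)$,
\begin{align}
D&=\frac{\epsilon^2J}{6}\Big[3\sum_iy_i^2-\Big(\sum_iy_i\Big)^2\Big]+O(\epsilon^3)\nonumber\\
&=\frac{\epsilon^2J}{3}\,\sigma(y)+O(\epsilon^3),
\end{align}
with $\sigma$ as in Eq.~(\ref{eq:sigma}). By Eq.~(\ref{eq:key}), $D[p(1)]>D[p(0)]$ for all small $\epsilon>0$. So for this generator there is no neighborhood of the steady state on which $D$ is a Lyapunov function.

\section{Conclusions and perspectives}

Near a steady state, the nonadiabatic entropy production rate depends to leading order only on the symmetric part of the steady fluxes, whereas each state relaxes according to its incoming fluxes. When detailed balance is broken the two disagree at some state, and slowing down all the others exposes the disagreement. This observation is enough to prove the theorem of Polettini and Esposito.

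Two questions remain untouched. We have not decided the three-state case in which the ratio of decay rates is exactly $5+2\sqrt6$, where $K$ can be degenerate. Nor do we know the smallest number of states for which a nonconvex generator can have all its nonzero eigenvalues equal; by Secs.~\ref{separation} and \ref{defective}, it lies between $4$ and $32$.

\begin{thebibliography}{9}

\bibitem{schnak} J. Schnakenberg, Rev. Mod. Phys. {\bf 48}, 571 (1976).

\bibitem{faces} M. Esposito and C. Van den Broeck, Phys. Rev. E {\bf 82}, 011143 (2010).

\bibitem{jiuli} Luo Jiu-li, C. Van den Broeck, and G. Nicolis, Z. Phys. B {\bf 56}, 165 (1984).

\bibitem{pe} M. Polettini and M. Esposito, {\it Nonconvexity of the relative entropy for Markov dynamics: A Fisher information approach}, Phys. Rev. E {\bf 88}, 012112 (2013); arXiv:1304.6262.

\bibitem{mnw1} C. Maes, K. Neto\v cn\'y, and B. Wynants, {\it Monotone return to steady nonequilibrium}, Phys. Rev. Lett. {\bf 107}, 010601 (2011); arXiv:1102.3028.

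\bibitem{mnw2} C. Maes, K. Neto\v cn\'y, and B. Wynants, {\it Monotonicity of the dynamical activity}, arXiv:1102.2690.

\bibitem{cdp} P. Caputo, P. Dai Pra, and G. Posta, {\it Convex entropy decay via the Bochner--Bakry--Emery approach}, arXiv:0712.2578, Remark 2.2 and Sec.~4.

\end{thebibliography}

\end{document}
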